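# Learning curves for random asymmetric kinetic Ising models without the replica trick

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the learning curve obtained by Bachschmid-Romano and Opper for the mean field estimator of the couplings of a random asymmetric kinetic Ising model. In their Gaussian model of the data, an orthogonal projection gives the error exactly at finite system size. The spin correlations enter through the trace of the inverse correlation matrix, which we compute from a scalar recursion derived by Gaussian integration by parts. The result on correlations is proved for the actual spin dynamics at every positive temperature. We also recover the asymptotic error of maximum likelihood.

## 1. Introduction

The kinetic Ising model with random couplings is a standard test case for reconstructing a network from its activity. It consists of $N$ spins $\sigma_i=\pm1$ and independent couplings $J_{ij}\sim\mathcal N(0,1/N)$ for $i\ne j$, with $J_{ii}=0$. Given $J$ and the past, the spins at time $t+1$ are independent with means

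$$
f(h_i(t)),\qquad f(h)=\tanh\beta h,\qquad h(t)=J\sigma(t),\qquad 0<\beta<\infty. \tag{1}
$$

Mézard and Sakellariou [2] introduced an explicit estimator of $J$, the exact mean field (EMF) estimator. Bachschmid-Romano and Opper [1] computed its error for $T=\alpha N$ observations and compared it with maximum likelihood (ML).

Their analysis starts from a hypothesis: the configurations seen by a spin are replaced by independent Gaussian vectors with the same equal time correlation matrix $C$. We keep this hypothesis, and do not claim to derive it from a single trajectory of (1). Everything else is proved.

In [1], a replica symmetric calculation expresses the error through $C_{-1}$, the normalised trace of $C^{-1}$. A Gaussian approximation of the fields gives a linear recursion for $C$. Planar diagrams and an annealed average then give a functional equation for its moments. Finally, $C_{-1}$ is extracted by Lagrange inversion and Padé approximation of a divergent series.

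Several of these steps have other treatments. Least squares with a nonlinear response goes back to Brillinger [3]. Its error at fixed $\alpha$ was found for isotropic inputs by Thrampoulidis, Abbasi and Hassibi [4], using Gordon's min–max theorem. Zhao, Sur and Candès [5] treat ML with correlated Gaussian inputs. The linear description of correlations in nonlinear random networks was proposed by Shen and Hu, and derived with diagrams by Wakhloo and with the cavity method by Clark (see [7]).

Closest to our matrix calculation is the work of Zavatone-Veth [6]. He derives the functional equation in free probability, using integration by parts and the vanishing of unbalanced traces. His recursion involves all positive moments, and is summed as a power series and continued analytically. We use the same two tools on a different family of traces. These satisfy a finite triangular system whose first unknown is the required inverse trace, so no moments, generating function or resummation are needed.

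For the learning problem, we replace the saddle point and min–max analyses by the mean of an inverse $\chi^2$ variable, as in classical regression [8].

## 2. Estimators

Let $\sigma(0)$ be uniform and independent of $J$. Brackets denote the average over the dynamics at fixed $J$, and $\mathbb E$ the average over everything. The magnetisations vanish, and

$$
C(t)=\langle\sigma(t)\sigma(t)^\top\rangle,\qquad C(0)=I .
$$

With $G$ a standard normal variable, put

$$
a=\mathbb Ef'(G)=\mathbb E\,Gf(G)\in\big(0,\sqrt{2/\pi}\,\big),\qquad \gamma=1-a^2 .
$$

The rows of $J$ are estimated separately, so we consider $w=(J_{1j})_{j\neq1}$. Fix $t$, and let $\Sigma$ be $C(t)$ without its first row and column. The data model is as follows. Given $J$, the pairs $(x_s,y_s)$, $s=1,\dots,T$, are independent, with

$$
x_s\sim\mathcal N(0,\Sigma),\qquad y_s=\pm1\ \text{ with conditional mean } f(w\cdot x_s). \tag{2}
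$$

The EMF and ML estimators minimise, respectively,

$$
\sum_s(y_s-a\,\hat w\cdot x_s)^2
\qquad\text{and}\qquad
\sum_s\big[\ln\cosh(\beta\hat w\cdot x_s)-\beta y_s\,\hat w\cdot x_s\big].
$$

The EMF error is $\varepsilon_{\rm EMF}=\mathbb E\|\hat w-w\|^2$. The ML estimator fails to exist with positive probability, so its mean error needs a cutoff. We set $\varepsilon_{\rm ML}=\mathbb E\,1_{\mathcal G}\|\hat w-w\|^2$, where $\mathcal G$ is the event that $\hat w$ exists and $\|\Sigma^{1/2}(\hat w-w)\|\le1$. We will see that $\mathbb P(\mathcal G)\to1$ when $\alpha$ is large.

We first let $N\to\infty$ with $T/N\to\alpha>1$, and then let $t\to\infty$. This is the order of limits that defines $C_{-1}$ in [1].

We write $\tau A=N^{-1}\operatorname{Tr}A$ and $|A|^2=\tau(AA^\top)$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and $J^{\top k}$ means $(J^\top)^k$. For random variables, $X=O(b_N)$ means that $X/b_N$ is bounded in every $L^p$, $p<\infty$, as $N\to\infty$ at fixed $t$. Limits of random variables are in probability. For variables that are $O(1)$, they then hold in every $L^p$.

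Besides Gaussian integration by parts, we use only textbook inequalities [9]. These are the Gaussian Poincaré, Hoeffding and Bernstein inequalities, and the bound $\mathbb P(\|Z\|>\sqrt m+\sqrt n+x)\le e^{-x^2/2}$ for an $m\times n$ standard Gaussian matrix $Z$.

## 3. Learning curves from an orthogonal projection

In this section $J$ is fixed, and $\mathbb E_J$ averages over the data. Define

$$
z_s=\Sigma^{-1/2}x_s,\qquad v=w^\top\Sigma w,\qquad e=\Sigma^{1/2}w/\sqrt v,\qquad \delta=\Sigma^{1/2}(\hat w-w).
$$

Split $\delta=\delta_\parallel e+\delta_\perp$ along the unit vector $e$. The outputs depend on the standard Gaussian vectors $z_s$ only through $u_s=e\cdot z_s$. An orthogonal map fixing $e$ therefore preserves the law of the data, and it acts in the same way on $\delta$ (compare [5]). Since $\|\hat w-w\|^2=\delta^\top\Sigma^{-1}\delta$, averaging over these maps gives

$$
\mathbb E_J\|\hat w-w\|^2=\omega\,\mathbb E_J\delta_\parallel^2+\Omega\,\mathbb E_J\|\delta_\perp\|^2,
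\qquad
\omega=\frac{\|w\|^2}{v},\qquad
\Omega=\frac{\operatorname{Tr}\Sigma^{-1}-\omega}{N-2}. \tag{3}
$$

For ML the same identity holds with the invariant factor $1_{\mathcal G}$ inserted.

Let $Z_\perp$ be the $T\times(N-2)$ matrix of the components of the $z_s$ orthogonal to $e$. It is independent of $(u,y)$, and the EMF cost is

$$
\big\|y-a(\sqrt v+\delta_\parallel)u-aZ_\perp\delta_\perp\big\|^2 .
$$

The parameter $\delta_\parallel$ cancels the component of the residual along $u$. Let $\tilde y$ and $\tilde Z$ be the projections of $y$ and of the columns of $Z_\perp$ onto $u^\perp\cong\mathbb R^{T-1}$. The minimiser is then

$$
a\delta_\perp=(\tilde Z^\top\tilde Z)^{-1}\tilde Z^\top\tilde y,
\qquad
a\delta_\parallel=\kappa-\frac{a\,u^\top Z_\perp\delta_\perp}{\|u\|^2},
\qquad
\kappa=\frac{u\cdot y}{\|u\|^2}-a\sqrt v .
$$

Given $(u,y)$, the matrix $\tilde Z$ and the row $u^\top Z_\perp/\|u\|$ are independent and standard Gaussian. A diagonal entry of $(\tilde Z^\top\tilde Z)^{-1}$ is the inverse squared distance of one column from the span of the other $N-3$. It is thus an inverse $\chi^2_{T-N+2}$ variable, with mean $1/(T-N)$. By rotational invariance we may average over the direction of $\tilde y$, and we obtain

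$$
\mathbb E_J\big[\|a\delta_\perp\|^2\,\big|\,u,y\big]=\frac{\|\tilde y\|^2}{T-1}\,\frac{N-2}{T-N}.
$$

The conditional mean of $(a\delta_\parallel)^2$ is $\kappa^2$ plus $\|u\|^{-2}$ times this quantity. Hence, for all $T>N\ge3$,

$$
a^2\varepsilon_{\rm EMF}
=\mathbb E\left[\omega\kappa^2+\Big(\Omega+\frac{\omega}{\|u\|^2}\Big)\frac{\|\tilde y\|^2}{T-1}\,\frac{N-2}{T-N}\right],
\qquad
\|\tilde y\|^2=T-\frac{(u\cdot y)^2}{\|u\|^2}. \tag{4}
$$

It remains to find the limits of $v$, $\omega$ and $\Omega$.

## 4. Statistics of correlation matrices

The first step is the linear recursion for $C(t)$. In [1] it is obtained by treating the fields as jointly Gaussian. Appendix A proves it directly from (1).

**Lemma 1.** *For every fixed $t$, as $N\to\infty$:*

1. $|C(t+1)-\gamma I-a^2JC(t)J^\top|\to0$;
2. $v=O(1)$ *and* $v\to1$;
3. $C(t)\succeq\operatorname{diag}(d_1,\dots,d_N)$, *where* $d_j>0$ *and* $1/d_j=O(1)$ *uniformly in* $j$.

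Since $\|J\|=O(1)$, iteration of the first statement gives

$$
|C(t)-L_t|\to0,\qquad L_t=\gamma\sum_{k<t}a^{2k}J^kJ^{\top k}+a^{2t}J^tJ^{\top t}. \tag{5}
$$

The main step computes the inverse trace of any such sum. The idea is to split the identity $\tau(L^{-1}L)=1$ according to the terms of $L$, and to relate each piece to the preceding ones.

**Lemma 2.** *Let $L=\sum_{k=0}^t\lambda_kJ^kJ^{\top k}$ with fixed $\lambda_0>0$ and $\lambda_1,\dots,\lambda_t\ge0$. Then $\tau(J^{\top k}L^{-1}J^k)\to m_k$ for $0\le k\le t$, where $(m_k)$ is the unique nonnegative solution of*

$$
m_{k+1}=m_k\sum_{l\le k}\lambda_lm_l\quad(0\le k<t),\qquad \sum_{l\le t}\lambda_lm_l=1 . \tag{6}
$$

*Proof.* The recursion makes every $m_k$ a polynomial in $m_0$ with nonnegative coefficients and no constant term. The last sum therefore increases strictly from $0$ to $\infty$ with $m_0$, so (6) has exactly one nonnegative solution.

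Put $R=L^{-1}$, so that $\|R\|\le1/\lambda_0$ and $dR=-R\,dL\,R$. Call a product of factors $J,J^\top,R$ a word. Every word has norm $O(1)$. Filling the diagonal of $J$ with independent $\mathcal N(0,1/N)$ entries changes each word by a matrix whose norm tends to zero. We may thus take all entries of $J$ to be independent $\mathcal N(0,1/N)$.

The gradient of the normalised trace of a word is $1/N$ times a linear combination of words. By the Poincaré inequality, this trace has variance $O(N^{-2})$.

Integration by parts gives $\mathbb E\tau(JW)=N^{-2}\sum_{ij}\mathbb E\,\partial W_{ji}/\partial J_{ij}$. A term $U\,dJ\,V$ of $dW$ contributes $N^{-1}\mathbb E\tau(UV^\top)=O(1/N)$. A term $U\,dJ^\top V$ contributes $\mathbb E[\tau U\,\tau V]$. Consequently

$$
\mathbb E\tau(JW)=\sum b\;\mathbb E\tau U\;\mathbb E\tau V+o(1), \tag{7}
$$

where the sum runs over the terms $b\,U\,dJ^\top V$ of $dW$.

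Call a word unbalanced if it has different numbers of factors $J$ and $J^\top$. We claim that its mean normalised trace tends to zero.

- For words without $R$, transpose and rotate the word so that it begins with $J$. In every term of (7), one of $U,V$ is a shorter unbalanced word. The claim follows by induction on the length.
- For general words, note that $\mathbb P(\|J\|\le3)\to1$. On this event the spectrum of $L$ lies in a fixed compact subset of $(0,\infty)$. Hence $R$ is uniformly approximated by polynomials in $L$, all of whose terms are balanced.

Now let $\bar m_k=\mathbb E\tau(J^{\top k}RJ^k)$. Apply (7) to $W=J^{\top(k+1)}RJ^k$, for which the left side is $\bar m_{k+1}$. Every term on the right has $V=J^{\top j}RJ^k$ for some $j$, and only $j=k$ is balanced.

One such term comes from the first factor of $W$, with $b=1$ and $U=I$. For each $l>k$, one comes from $dR$, with $b=-\lambda_l$ and $U=J^{\top(k+1)}RJ^lJ^{\top(l-k-1)}$. By cyclicity this $U$ has $\mathbb E\tau U=\bar m_l$. Thus

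$$
\bar m_{k+1}=\bar m_k\Big(1-\sum_{l>k}\lambda_l\bar m_l\Big)+o(1),
\qquad
\sum_l\lambda_l\bar m_l=\mathbb E\tau(RL)=1 .
$$

The $\bar m_k$ are bounded and nonnegative, and every limit point solves (6). Uniqueness and the variance bound finish the proof. ∎

Let $c_t=\lim_N\tau L_t^{-1}$. To write (6) for this case, define polynomials $p_k=p_k(c)$ by

$$
p_0=\gamma c,\qquad p_{k+1}=a^2p_k\,(p_0+\dots+p_k). \tag{8}
$$

The substitution $p_k=\gamma a^{2k}m_k$ shows that $c_t$ is the positive root of

$$
p_0+\dots+p_{t-1}+p_t/\gamma=1 .
$$

This limit transfers to the spin correlations. Lemma 1 gives $|C(t)^{-1}|^2\le N^{-1}\sum_jd_j^{-2}=O(1)$. Since $L_t\succeq\gamma I$, it follows from (5) that

$$
\big|\tau C(t)^{-1}-\tau L_t^{-1}\big|\le\gamma^{-1}\,|C(t)^{-1}|\,|C(t)-L_t|\to0 .
$$

By interlacing of eigenvalues, $\operatorname{Tr}\Sigma^{-1}$ differs from $\operatorname{Tr}C(t)^{-1}$ by at most $\|C(t)^{-1}\|=O(\sqrt N)$. Also $v\ge\sum_jd_jw_j^2$. Jensen's inequality with the weights $w_j^2/\|w\|^2=O(1/N)$ then gives $\omega\le\sum_jd_j^{-1}w_j^2/\|w\|^2=O(1)$. As $\|w\|^2\to1$, we conclude that

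$$
\tau C(t)^{-1}\to c_t,\qquad \Omega\to c_t,\qquad \omega\to1\qquad\text{in every }L^p. \tag{9}
$$

We next let $t\to\infty$. At $c=c_t$, the partial sums $p_0+\dots+p_k$ with $k\le t$ are at most one. Hence $c_t\le1/\gamma$ and $p_k\le a^{2k}$, and summing the remaining terms gives

$$
0\le1-(p_0+\dots+p_k)\le a^{2k+2}/\gamma\qquad(k\le t). \tag{10}
$$

Any limit point $c$ of $(c_t)$ satisfies (10) for all $k$, and therefore solves

$$
\sum_{k\ge0}p_k(c)=1. \tag{11}
$$

The left side is strictly increasing wherever it is finite. Thus $c_t$ converges to the unique positive root of (11), which is $C_{-1}$. Both $c_t$ and $C_{-1}$ satisfy (10) with $k=t$, and $p_0+\dots+p_t$ has derivative at least $\gamma$. Therefore

$$
|C_{-1}-c_t|\le a^{2t+2}/\gamma^2. \tag{12}
$$

The functional equation of [1, 6] is no longer needed, but it follows from (6) by shifting the index. Put $B(t)=\sum_{k\le t}a^{2k}J^kJ^{\top k}$ and $S_t(x)=\lim_N\tau(I+xB(t))^{-1}$ for $x\ge0$. If $(m_k)$ solves (6) for $I+xB(t+1)$, then $(m_{k+1}/m_0)$ solves it for $I+a^2xm_0B(t)$. Its first entry is $m_1/m_0=(1+x)m_0$, so

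$$
(1+x)S_{t+1}(x)=S_t\big(a^2xS_{t+1}(x)\big).
$$

The functions $S_t$ decrease with $t$. They are $1/\gamma$-Lipschitz, because Lemma 2 with $L=I$ gives $\tau(J^kJ^{\top k})\to1$. Their limit $S$ satisfies

$$
(1+x)S(x)=S\big(a^2xS(x)\big),\qquad C_{-1}=\gamma^{-1}\lim_{x\to\infty}xS(x). \tag{13}
$$

For the second identity, use $\|x(I+xB(t))^{-1}-B(t)^{-1}\|\le1/x$. Also, $L_t-\gamma B(t)=a^{2t+2}J^tJ^{\top t}$, so the limiting inverse traces of $L_t$ and $\gamma B(t)$ differ by at most $a^{2t+2}/\gamma^2$.

The value $\gamma=1/(1+a^2)$ printed in [1] should read $1-a^2$, as follows from $C_{ii}=1$ and the first moment of $B$ given there.

## 5. Results

**Theorem.** *Let $0<\beta<\infty$.*

*(a) For the dynamics (1), the limit*

$$
C_{-1}=\lim_{t\to\infty}\lim_{N\to\infty}\frac1N\,\mathbb E\operatorname{Tr}C(t)^{-1}
$$

*exists. It is the unique positive root of (11), and it satisfies (12) and (13).*

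*(b) For the data (2) and every $\alpha>1$,*

$$
\lim_{t\to\infty}\lim_{N\to\infty}\varepsilon_{\rm EMF}=\frac1{\alpha-1}\,\frac{1-a^2}{a^2}\,C_{-1}. \tag{14}
$$

*At fixed $t$ the same formula holds with $c_t$ in place of $C_{-1}$.*

*(c) For the data (2) and all sufficiently large $\alpha$, we have $\mathbb P(\mathcal G)\to1$. Moreover,*

$$
\lim_{\alpha\to\infty}\ \sup_t\ \limsup_{N\to\infty}\big|\alpha\beta a\,\varepsilon_{\rm ML}-c_t\big|=0 .
$$

*Thus, in the stationary limit and as $\alpha\to\infty$,*

$$
\varepsilon_{\rm ML}\simeq\frac{C_{-1}}{\alpha\beta a},\qquad
\frac{\varepsilon_{\rm ML}}{\varepsilon_{\rm EMF}}\to\frac{a}{\beta(1-a^2)} .
$$

*Proof.* Part (a) was proved in Section 4.

For (b), note that given $J$, the variable $u\cdot y/T$ has mean $\mathbb E_G\,Gf(\sqrt vG)$ and variance at most $1/T$. Since $v\to1$, it tends to $a$. Also $T/\|u\|^2$ is $O(1)$ and tends to one. Hence $\kappa\to0$ and $\|\tilde y\|^2/T\to1-a^2$. Both are $O(1)$, because $|\kappa|\le\sqrt T/\|u\|+\sqrt v$ and $\|\tilde y\|^2\le T$. Inserting these limits and (9) into (4) proves (b).

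Part (c) follows from (3) and a quadratic expansion of the likelihood, given in Appendix B. ∎

In [1] the row $w$ is, in addition, averaged independently of $\Sigma$. We have not needed this simplification, but the proof covers it. In that case $v$ is, given $\Sigma$, a positive combination of $\chi^2_1$ variables with mean $1-1/N$ and variance at most $2|C(t)|^2/N$. So again $v=O(1)$ and $v\to1$, and nothing else changes.

By (12), the recursion (8) evaluates the learning curve with an exponentially small error. For example, it gives $C_{-1}\approx1.55$ in the low temperature limit $a^2\to2/\pi$.

## 6. Outlook

Lemma 2 allows arbitrary weights, so it also applies to linear networks whose gain or noise level varies in time. Identity (3) holds for any cost that depends on the couplings only through the fields and has a unique minimiser. This explains why the same constant $C_{-1}$ governs both estimators.

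The remaining question is whether the data model (2) can be derived for a single trajectory. This would require control of the dynamics over times of order $N$, whereas Appendix A treats a fixed number of steps.

## Appendix A. Details on the time evolution of the correlations

We prove Lemma 1. As in [7], we show that the residual $\xi=\sigma(t+1)-ah(t)$ acts as white noise. The tool is the Gaussian conditioning of Bolthausen [10], applied to two copies $\sigma,\sigma'$ of the dynamics that are independent given $J$. All estimates are uniform in the site $i$ by symmetry.

**Conditioning.** Let $\mathcal F_t$ be generated by the spins of both copies at times $\le t$ and their fields at times $<t$. When dealing with the row $J_i\in\mathbb R^{N-1}$, we delete coordinate $i$ from all spin vectors. Let $P_i$ be the projection onto the span of $\sigma(s),\sigma'(s)$, $s<t$.

Given $\mathcal F_t$, the rows are independent, $P_iJ_i$ is known, and $(I-P_i)J_i\sim\mathcal N(0,(I-P_i)/N)$. This follows by induction on $t$. The next fields reveal at most two new orthonormal coordinates of each row, in directions that are already known. The next spins depend on $J$ only through these fields.

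Each new coordinate is conditionally $\mathcal N(0,1/N)$, so $N\|P_iJ_i\|^2$ is stochastically dominated by $\chi^2_{2t}$. For $s<t$ we have $h_i(s)^2\le N\|P_iJ_i\|^2$. Hence $e^{|h_i(s)|}=O(1)$ at every fixed time.

This proves statement 3. For $t=0$ take $d_j=1$. For $t\ge1$, with $h=h(t-1)$,

$$
C(t)=\langle f(h)f(h)^\top\rangle+\operatorname{diag}(d_j),\qquad d_j=\langle\cosh^{-2}\beta h_j\rangle,
$$

and $1/d_j\le\langle\cosh^2\beta h_j\rangle=O(1)$.

**Overlaps.** We show by induction on $t$ that any two different members of the list $\sigma(s),\sigma'(s)$, $s\le t$, have scalar product $O(\sqrt N)$. This is clear for $t=0$. Assume it for $t$.

Outside an event of probability smaller than any power of $1/N$, the Gram matrix of the $2t$ vectors defining $P_i$ is at least $(N/2)I$. Then $\|P_i\sigma(t)\|^2$ is at most $2/N$ times a sum of $2t$ squared overlaps. On the exceptional event it is at most $N$. So $\|P_i\sigma(t)\|=O(1)$, and likewise for $\sigma'(t)$.

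Given $\mathcal F_t$, the pairs $(h_i,h_i')$ at time $t$ are independent Gaussian vectors. Their means, variances and covariance are

$$
\mu_i=P_iJ_i\cdot P_i\sigma(t),\qquad
\nu_i=\frac{\|(I-P_i)\sigma(t)\|^2}N,\qquad
\rho_i=\frac{\sigma(t)^\top(I-P_i)\sigma'(t)}N,
$$

and similarly $\mu_i',\nu_i'$. The preceding bounds give

$$
(\mu_i,\mu_i',\nu_i,\nu_i',\rho_i)=(0,0,1,1,0)+O(N^{-1/2}). \tag{A.1}
$$

For an odd Lipschitz function $\varphi$, it follows that

$$
\mathbb E[\varphi(h_i)\mid\mathcal F_t]=O(N^{-1/2}),\qquad
\mathbb E[\varphi(h_i)\varphi(h_i')\mid\mathcal F_t]=\rho_i\,\big(\mathbb E\,G\varphi(G)\big)^2+O(N^{-1}). \tag{A.2}
$$

Indeed, the first mean is at most a constant times $|\mu_i|$ in absolute value. The second is a function of the five parameters that grows at most quadratically. It is smooth near $(0,0,1,1,0)$ because the Gaussian density is. For $\rho_i=0$ it is a product of two factors that both vanish at this point. Its only linear Taylor term is therefore the one in $\rho_i$, and (A.1) bounds the remainder.

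Take $\varphi=f$. Given $\mathcal F_t$, each new overlap at time $t+1$ is a sum of $N$ independent signs with means $O(N^{-1/2})$. By Hoeffding's inequality it is $O(\sqrt N)$, which completes the induction.

By (A.1), the pair $(h_i,h_i')$ converges in law, with all moments bounded, to two independent standard normals. Since $v=\langle h_1^2\rangle$, we have $v=O(1)$ and

$$
\mathbb E(v-1)^2=\mathbb E(h_1^2-1)(h_1'^2-1)\to0 .
$$

This proves statement 2.

**The residual.** Now take $\varphi(h)=f(h)-ah$. The definition of $a$ gives $\mathbb E\,G\varphi(G)=0$, so (A.2) yields

$$
\mathbb E[\xi_i\xi_i'\mid\mathcal F_t]=O(1/N).
$$

Given the fields, $\xi_i^2$ has mean $1-2ah_if(h_i)+a^2h_i^2$. Hence $\mathbb E\xi_i^2\to\gamma$ and $\mathbb E\xi_i^2\xi_i'^2\to\gamma^2$.

Put $Q=\langle\xi\xi^\top\rangle$ and $M=\langle\xi\sigma(t)^\top\rangle$. The products $\xi_i\xi_i'$ are independent given $\mathcal F_t$, so

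$$
\mathbb E\tau Q\to\gamma,\qquad
\mathbb E|Q|^2=\frac{\mathbb E(\xi\cdot\xi')^2}N\to\gamma^2,\qquad
\mathbb E|M|^2=\frac{\mathbb E[(\xi\cdot\xi')(\sigma(t)\cdot\sigma'(t))]}N=O(N^{-1/2}).
$$

Thus $|Q-\gamma I|\to0$ and $|M|\to0$. Statement 1 follows from the identity

$$
C(t+1)=a^2JC(t)J^\top+Q+a(MJ^\top+JM^\top). \qquad ∎
$$

## Appendix B. Asymptotic error of the ML estimator

We use the standard convexity argument for minimisers [11], in the notation of Section 3. Constants $K,K'$ depend only on $\beta$. Put $r^2=1/(\alpha\beta a)$.

Up to an additive constant, the ML cost divided by $T$ is

$$
\ell(\delta)=-g\cdot\delta+\Psi(\delta),\qquad
g=\frac\beta T\sum_s\big(y_s-f(\sqrt v\,u_s)\big)z_s,\qquad
\Psi(\delta)=\frac1T\sum_s\psi_s(z_s\cdot\delta).
$$

Here $\psi_s$ is the remainder after the linear Taylor term of $\ln\cosh\beta h$ at $h=\sqrt v\,u_s$. It satisfies $0\le\psi_s(d)\le\beta^2d^2/2$ and $|\psi_s'(d)|\le\beta^2|d|$. Since its third derivative is bounded,

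$$
\big|\mathbb E_J\Psi(\delta)-\tfrac12\delta^\top F\delta\big|\le K\|\delta\|^3,
\qquad F=\beta\,\mathbb E_J\big[f'(\sqrt v\,u_1)z_1z_1^\top\big].
$$

The Fisher matrix $F$ is scalar on $e^\perp$, with eigenvalue tending to $\beta a$. Its eigenvalue along $e$ tends to $\beta\,\mathbb E\,G^2f'(G)>0$.

The component $g_\parallel$ is centred with variance $O(1/T)$. Given $J,u,y$, the coordinates of $g_\perp$ are independent centred Gaussians with variance $\beta^2T^{-2}\sum_s(y_s-f(\sqrt v\,u_s))^2$. As $\mathbb E(1-f(G)^2)=a/\beta$, we get $\|g_\perp\|^2\to\beta a/\alpha$. The minimiser $\delta^*=F^{-1}g$ of the quadratic approximation therefore satisfies

$$
\delta^*_\parallel\to0,\qquad\|\delta^*_\perp\|\to r. \tag{B.1}
$$

Fix a small $\eta>0$. The ball $\|\delta\|\le3r$ has an $\eta r$-net with at most $(7/\eta)^N$ points. At each point, the summands $\psi_s(z_s\cdot\delta)/r^2$ are independent given $J$ and bounded by $K$ times a $\chi_1^2$ variable. By Bernstein's inequality, $|\Psi-\mathbb E_J\Psi|\le\eta r^2$ at that point, except with probability $2e^{-\eta^2T/K}$.

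Choose $\alpha\ge\alpha_0(\eta,\beta)$ so large that the union bound over the net tends to zero and $r\le\eta$. With probability tending to one, the matrix with rows $z_s$ has norm at most $3\sqrt T$. Then $\Psi$, like $\mathbb E_J\Psi$, is $Kr$-Lipschitz on the ball. Hence, with probability tending to one,

$$
\sup_{\|\delta\|\le3r}\big|\Psi(\delta)-\tfrac12\delta^\top F\delta\big|\le K\eta r^2,
\qquad F\succeq I/K,\qquad \|\delta^*\|\le 2r .
$$

For a suitable $K'$, it follows that $\ell(\delta)>\ell(\delta^*)$ on the sphere $\|\delta-\delta^*\|=K'\sqrt\eta\,r$. This sphere lies in the ball when $\eta$ is small. The function $\ell$ is almost surely strictly convex, so its minimiser exists and lies inside the sphere. In particular $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$ we have $\|\delta\|\le1$, so events of vanishing probability do not contribute to (3). Combining (3), (9) and (B.1) with $c_t\le1/\gamma$ gives

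$$
\limsup_{N\to\infty}\big|\varepsilon_{\rm ML}-c_tr^2\big|\le K\sqrt\eta\,r^2
$$

for all $t$ and all $\alpha\ge\alpha_0(\eta,\beta)$. Since $\eta$ is arbitrary, part (c) follows. ∎

The same eigenvalues show that the Cramér–Rao bound $T^{-1}\operatorname{Tr}(\Sigma^{-1}F^{-1})$ tends to $c_tr^2$. This identifies the ML rate with the optimal rate of [1].
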